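# Provable Benefits of Discarded Features in Model Compression: From Covariance Shrinkage to Optimal Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

After a model is pruned, its surviving weights are either kept or retrained, and retraining never looks at the pruned features again. This paper asks whether those features tell us anything about how to set the weights that remain. We answer for Gaussian linear regression in the proportional regime, with a general covariance spectrum, a general signal profile and a uniformly random orientation. First, we determine the smallest risk that any refit can achieve, both for a fixed mask and after magnitude pruning. It is reached by an Optimal Brain Surgeon step whose Hessian is the Ledoit–Péché shrinkage of the sample covariance. Second, for a fixed mask, we prove that training a large model and compressing it strictly beats every algorithm that sees only the retained features. This holds at every sample ratio, sparsity and noise level, unless the spectrum is inverse Marchenko–Pastur. Each such spectrum admits a problem with no benefit. Finally, the optimal refit can beat both keeping and retraining by an arbitrarily large factor.

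## 1 Introduction

A small model can be trained directly, or it can be cut out of a large one. The second route has two possible advantages: the large model may help to choose the features, and it may help to set their weights. The usual *train→prune→retrain* pipeline gives up the second advantage, because retraining uses only the surviving features.

Chang, Li, Oymak and Thrampoulidis (2021) showed that this can be a real loss. With diagonal covariance, a pruned overparameterized least-squares solution can outperform least squares on the most salient features, so that retraining hurts. With strongly correlated features, they found that retraining helps. These are comparisons between particular estimators. A better small learner might close the gap, and a third option might beat both. We therefore ask: *Do the discarded features carry information about the weights that remain? If so, how should a pruned model be refitted?*

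**Contributions:** We answer both questions for randomly oriented linear Gaussian problems.

**(a) The optimal refit:** We find the limiting optimal risk over all measurable refits (Theorem 1). Compression costs exactly as much as an additional ridge penalty, and magnitude pruning divides this penalty by an explicit constant. The optimal Hessian depends on neither the labels nor the sparsity.

**(b) Benefits of discarded features:** For a fixed mask, we characterize the problems in which the best small learner matches the best compressed model (Theorem 2). They all have an inverse Marchenko–Pastur spectrum. For an isotropic signal, the signal-to-noise ratio must also take one specific value. For every other spectrum the large model wins, however strong the correlations are.

**(c) Size of the gain:** In a latent factor model with $p=2n$, the optimal refit has risk $\delta$. Every form of retraining has risk at least $\sqrt\delta$, and keeping the weights has risk at least $1/3$ (Proposition 1).

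### 1.1 Prior Art

**Pruning and retraining:** The closest work is Chang et al. (2021), whose model and whose "denoising" explanation prompted our question. Elesedy, Kanade and Teh (2020) study support recovery by iterative pruning in linear models. The refit we use is the Optimal Brain Surgeon update of Hassibi and Stork (1993). In practice its Hessian is damped by a multiple of the identity (Frantar and Alistarh 2023).

**Privileged information:** Features available only during training were studied by Vapnik and Vashist (2009). Collier et al. (2022), Yang et al. (2022) and Wu et al. (2026) prove gains for particular procedures in linear models. We compare the best possible procedures on both sides, with unknown covariance. We know of no earlier characterization of when the two agree.

**Shrinkage and sketching:** Our Hessian is the covariance estimator of Ledoit and Péché (2011); see Lin and Pan (2024) for refinements. It is linear for inverse-Wishart populations (Bun, Bouchaud and Potters 2017). Our exceptional case is related in spirit to the characterizations of conjugate priors by Diaconis and Ylvisaker (1979) and Geiger and Heckerman (2002). The equivalence between sketching and ridge regularization, on which we build, is developed by LeJeune et al. (2024) and Patil and LeJeune (2024). For dense regression, Lu, Goodhill and Hu (2026) and Stark, Köstenberger and Dörnemann (2026) optimize over spectral filters. Such filters form the first stage of our algorithm.

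## 2 Problem Setup

We write $\tau(M)$ for the trace of $M$ divided by its dimension, and $M+c$ for $M+cI$.

**Data:** The $n$ rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, and $y=X\beta+\sigma z$ with independent $z\sim\mathcal N(0,I_n)$. Put
$$T=X^\top X/n,\qquad u=X^\top y/n,\qquad b=\Sigma\beta .$$
The test risk of a model $\theta$ is
$$\mathcal L(\theta)=\sigma^2+(\theta-\beta)^\top\Sigma(\theta-\beta)=\mathcal L(0)-2b^\top\theta+\theta^\top\Sigma\theta .$$
We take $\Sigma=U\operatorname{diag}(\lambda_1,\dots,\lambda_p)U^\top$ and $\beta=U\bar\beta$, where $U$ is a Haar orthogonal matrix. The eigenvalues, $\bar\beta$ and $\sigma$ are deterministic. Our lower bounds allow the learner to know them, but not $U$. Expectations include $U$.

**Pruning strategies:** A mask is a set $S\subset[p]$ of size $s$. An estimator $\hat\beta$ is *equivariant* if $\hat\beta(XV^\top,y)=V\hat\beta(X,y)$ for all orthogonal $V$. Examples are the minimum-norm solution, ridge regression, and gradient descent from zero. We study two strategies.

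- *Fixed mask:* $S$ is chosen in advance. This isolates the benefit of setting the weights from that of choosing the features.
- *Magnitude mask:* $S$ indexes the $s$ largest entries, in absolute value, of an equivariant estimator $\hat\beta$. If $\hat\beta=0$, we use $u$ instead.

**Refits:** A *refit* is any measurable function of $(X,y)$ that is supported on $S$. For a positive definite $H$, let $G_S(H)$ equal $(H_{SS})^{-1}$ on $S\times S$ and zero elsewhere. The *surgeon refit* $G_S(H)v$ is the vector supported on $S$ that is closest to $H^{-1}v$ in the $H$-norm. The choice $H=I$ keeps the weights $v_S$. The choice $H=T+\lambda$, $v=u$ is ridge retraining.

**Benchmarks:** We compare the limits of $\inf\mathbb E\mathcal L(\theta)$ over three classes. The existence of these limits is part of our results.

- $\mathcal R_{\rm small}$: a fixed mask, and all refits that depend only on $(X_S,y)$.
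- $\mathcal R_{\rm large}$: a fixed mask, and all refits.
- $\mathcal R_{\rm mag}$: all magnitude masks, and all refits.

## 3 A Motivating Example

Let $p=2d$ and $n=d$. The features are noisy measurements of a latent vector $a\sim\mathcal N(0,I_d)$:
$$x=Wa+\sqrt\varepsilon\,z',\qquad y=a^\top\theta_0 .$$
Here $W\in\mathbb R^{p\times d}$ is a uniformly random isometry, $\theta_0$ is a uniformly random unit vector, and $z'\sim\mathcal N(0,I_p)$. The model is overparameterized and its features are strongly correlated.

**Proposition 1.** *Use a fixed mask with $s/d\to1-\delta$, where $\delta\in(0,1)$. Let $\mathcal R_{\rm keep}$ be the best limiting risk obtained by masking an equivariant estimator with bounded moments. Then $\mathcal R_{\rm small}\ge\sqrt\delta$ for every $\varepsilon>0$, while*
$$\lim_{\varepsilon\to0}\mathcal R_{\rm large}=\delta,\qquad \lim_{\varepsilon\to0}\mathcal R_{\rm keep}=\frac{1+\delta}{3-\delta}.$$

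For $\delta=0.01$, keeping the weights gives risk about $0.34$, and no retraining algorithm gets below $0.1$. The optimal refit gets $0.01$ with the same mask and the same samples.

## 4 Understanding the Limits of Retraining

Define the posterior means $\Xi=\mathbb E[\Sigma\mid X,y]$ and $m=\mathbb E[b\mid X,y]$.

**Lemma 1.** *For any mask that is a function of the data, the optimal refit is $\theta^\star=G_S(\Xi)m$. Every refit $\theta$ satisfies*
$$\mathbb E\mathcal L(\theta)=\mathbb E\big[\mathcal L(0)-m^\top G_S(\Xi)m\big]+\mathbb E\big[(\theta-\theta^\star)^\top\Xi(\theta-\theta^\star)\big].$$

*Proof.* Condition on $(X,y)$ and complete the square in $\theta_S$. ∎

For white features, $\Xi$ is a multiple of $I$, and the optimal refit keeps the dense weights. Suppose instead that the joint covariance of $(x,y)$ has an isotropic inverse-Wishart prior. Then conjugacy gives $\Xi=c(T+\lambda)$ and $m=cu$, so the optimal refit is ridge retraining.

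In general, $\Xi$ is close to a nonlinear function of $T$. One then expects its $S\times S$ block to depend on the discarded columns of $X$. The next section shows that this dependence has a nonvanishing effect on the risk.

## 5 Main Results

### 5.1 The Optimal Refit

**Assumption 1.** $n,p,s\to\infty$ with $p/n\to\kappa\in(0,\infty)$ and $s/p\to\alpha\in(0,1)$.

**Assumption 2.** The noise level $\sigma>0$ is fixed, $\lambda_i\in[\Sigma_{\min},\Sigma_{\max}]\subset(0,\infty)$, and $\sqrt p\,|\bar\beta_i|\le C$. The empirical law of $(\lambda_i,\sqrt p\,\bar\beta_i)$ converges weakly to the law of a pair $(\Lambda,B)$ with $r^2:=\mathbb EB^2>0$.

We call the signal *isotropic* if $\mathbb E[B^2\mid\Lambda]=r^2$. Appendix A.1 justifies the following definition.

**Definition 1 (Limiting quantities).** Define measures $F,\omega$, a function $\xi$ with values in $[\Sigma_{\min},\Sigma_{\max}]$, and a functional $\mathcal E$ by the following limits in probability, for continuous $f$:
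$$\tau(f(T))\to\!\int\! f\,dF,\quad \tau(\Sigma f(T))\to\!\int\! f\xi\,dF,\quad u^\top f(T)u\to\!\int\! f\,d\omega,\quad \mathcal L(f(T)u)\to\mathcal E(f).$$
The functional $\mathcal E$ extends to $L^2(\omega)$, whose norm we denote by $\|\cdot\|_\omega$. For $\mu\ge0$, let $f_\mu$ be the unique minimizer in
$$\mathcal R(\mu)=\min_{f\in L^2(\omega)}\ \mathcal E(f)+\mu\|f\|_\omega^2 .$$

The function $\mathcal R$ is strictly increasing. The function $\xi$ is the Ledoit–Péché shrinker. For $\kappa\ne1$ and $t>0$, their Theorem 1.4 gives $\xi(t)=t/|1-\kappa-\kappa t\,m_F(t+i0)|^2$, where $m_F$ is the Stieltjes transform of $F$.

**Definition 2 (Compression penalty).** For a function $h$ bounded away from $0$ and $\infty$, define $\mu_h>0$ and $\pi(h)$ by
$$\int\frac{h}{h+\mu_h}\,dF=\alpha,\qquad \pi(h)=\mu_h\,\frac{\int\xi\,(h+\mu_h)^{-2}\,dF}{\int h\,(h+\mu_h)^{-2}\,dF}.$$
Put $\mu_\star=\mu_\xi$. For a fixed mask, put $\Gamma=1$. For a magnitude mask, put
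$$\Gamma=\frac{q(1-\alpha)}{\alpha(1-q)},\qquad q=\mathbb E\big[Z^2\mathbf 1_{|Z|>z_\alpha}\big],$$
where $Z\sim\mathcal N(0,1)$ and $\mathbb P(|Z|>z_\alpha)=\alpha$. Since $q>\alpha$, this gives $\Gamma>1$.

Given continuous functions $f$ and $h>0$, consider the following algorithm.

1. *Train:* compute $\hat\beta=f(T)u$.
2. *Prune:* take the fixed mask, or the magnitude mask of $\hat\beta$.
3. *Refit:* return $\theta_{f,h}=G_S(h(T))\,\big(h(T)+\mu_h/\Gamma\big)\hat\beta$.

**Theorem 1 (Optimal compression).** *Under Assumptions 1 and 2, the following hold for both pruning strategies.*

*(a) The optimal limiting risk over all refits is $\mathcal R(\mu_\star/\Gamma)$. That is, $\mathcal R_{\rm large}=\mathcal R(\mu_\star)$ and $\mathcal R_{\rm mag}=\mathcal R(\mu_\star/\Gamma)$.*

*(b) We have $\mathbb E\mathcal L(\theta_{f,h})\to\mathcal E(f)+\pi(h)\|f\|_\omega^2/\Gamma$. Among all surgeon refits $G_S(h(T))v$, with $v$ equivariant and of bounded moments, the infimum of the limiting risk is $\mathcal R(\pi(h)/\Gamma)$.*

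*(c) We have $\pi(h)\ge\mu_\star$, with equality if and only if $h$ is proportional to $\xi$, $F$-almost everywhere.*

*(d) The optimum in (a) is attained by an algorithm that knows none of $(\lambda_i)$, $\bar\beta$ and $\sigma$.*

Keeping the weights has penalty $\pi(1)=(1-\alpha)\mathbb E\Lambda/\alpha$. The covariance of $t$ and $\xi(t)$ under $F$ equals $\operatorname{Var}\Lambda$, so keeping the weights is optimal exactly when $\Lambda$ is constant. Ridge retraining with a penalty $\lambda>0$ can be optimal only if $\xi$ is proportional to $t+\lambda$.

### 5.2 From the Optimal Refit to a Strict Benefit

We now compare with all small learners. We call $\Lambda$ *inverse Marchenko–Pastur* if it is a positive multiple of $1/Y$, where $Y$ has the Marchenko–Pastur law with mean one and ratio $c\in(0,1)$. Put $\rho=\operatorname{Var}\Lambda/(\mathbb E\Lambda)^2$. For these spectra,
$$\xi(t)=\frac{\rho t+\kappa\,\mathbb E\Lambda}{\rho+\kappa}.\tag{1}$$

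**Theorem 2 (Benefit of discarded features).** *Under Assumptions 1 and 2, if $\Lambda$ is not inverse Marchenko–Pastur, then*
$$\mathcal R_{\rm large}<\mathcal R_{\rm small}.$$
*If $\Lambda$ is inverse Marchenko–Pastur, then $\mathcal R_{\rm large}=\mathcal R_{\rm small}$ if and only if $(\xi+\mu_\star)f_{\mu_\star}$ is constant $\omega$-almost everywhere.*

For isotropic signals, both theorems become explicit.

**Corollary 1 (Isotropic signals).** *Suppose the signal is isotropic, and put $\lambda_\star=\kappa\sigma^2/r^2$. Then*
$$f_\mu=\frac{\xi}{(\xi+\mu)(t+\lambda_\star)},\qquad \mathcal R(\mu)=\sigma^2+r^2\,\mathbb E\Lambda-r^2\!\int\frac{t}{t+\lambda_\star}\,\frac{\xi^2}{\xi+\mu}\,dF.\tag{2}$$
*Moreover, $\mathcal R_{\rm large}=\mathcal R_{\rm small}$ if and only if $\Lambda$ is inverse Marchenko–Pastur and*
$$\frac{r^2\,\mathbb E\Lambda}{\sigma^2}=\frac{\operatorname{Var}\Lambda}{(\mathbb E\Lambda)^2}.$$

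Here the optimal refit is simple: fit ridge regression with penalty $\lambda_\star$ on all features, then take one surgeon step with Hessian $\xi(T)$. The exceptional condition involves neither $\kappa$ nor $\alpha$.

## 6 Conclusions and Future Directions

In randomly oriented linear Gaussian problems, discarded features help to set the surviving weights for every spectrum outside one two-parameter family. A surgeon step with a nonlinearly shrunk Hessian extracts all of their value.

Several cases are not covered. The random orientation excludes covariances aligned with the coordinates, such as the diagonal examples of Chang et al. with unequal variances. For magnitude masks we determine the optimal refit and the best risk for each Hessian $h(T)$, but the comparison with all retraining algorithms is proved only for fixed masks. It also remains to be tested whether nonlinear shrinkage improves on damping when pruning neural networks.

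## Organization of the Supplementary Material

1. Appendix A states three lemmas and uses them to prove Theorem 1 and formula (2).
2. Appendix B proves Theorem 2 and the rest of Corollary 1.
3. Appendices C and D prove the lemmas.
4. Appendix E proves Proposition 1.

## A Proofs for the Optimal Refit

### A.1 Notation and key lemmas

Constants $C$ do not depend on the dimension. For a sequence of random vectors, put $[\![x]\!]=\limsup(\mathbb E\|x\|^2)^{1/2}$.

Continuous functions are defined on $[0,t_{\max}]$, where $t_{\max}=2\Sigma_{\max}(1+\sqrt\kappa)^2$, and are extended as constants beyond it. The event $\|T\|>t_{\max}$ has exponentially small probability, and $\|T\|$ and $\|u\|$ have bounded moments of every order. We therefore ignore this event, and pass from convergence in probability to convergence of expectations by uniform integrability.

To treat the large and small problems together, call a sequence of random triples $(\Sigma,\beta,\sigma)$ *regular* if:

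- **(R1)** its law is invariant under $(\Sigma,\beta,\sigma)\mapsto(V\Sigma V^\top,V\beta,\sigma)$ for orthogonal $V$;
- **(R2)** $\|\Sigma\|,\|\Sigma^{-1}\|,\|\beta\|,\sigma,\sigma^{-1}\le C$ and $\mathbb E[\beta\beta^\top\mid\Sigma]\preceq(C/p)I$;
- **(R3)** $\sigma$, $\tau(\Sigma^k)$ and $\beta^\top\Sigma^k\beta$ converge in probability to constants, for all $k\ge0$.

Here and in Lemmas 2 and 4, $p$ is the dimension of the sequence at hand and $\kappa=\lim p/n$. Our model is regular. To check the last part of (R2), multiply the columns of $U$ by independent random signs. This leaves $\Sigma$ unchanged, and the average of $\beta\beta^\top$ over the signs is $U\operatorname{diag}(\bar\beta_i^2)U^\top$.

**Lemma 2 (Limits).** *For a regular sequence, let $M$ be a fixed product of factors $\Sigma$ and $f(T)$, with $f$ continuous. Then $\tau(M)$ and $\beta^\top M\beta$ converge in probability to constants, and*
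$$\beta^\top Mu=\beta^\top MT\beta+o_P(1),\qquad u^\top Mu=\beta^\top TMT\beta+\kappa\sigma^2\tau(TM)+o_P(1).$$
*For an isotropic signal, $\beta^\top M\beta=r^2\tau(M)+o_P(1)$.*

This justifies Definition 1. The first three limits there are positive functionals of $f$, and the second lies between $\Sigma_{\min}F$ and $\Sigma_{\max}F$. Next,
$$\mathcal E(f)=\mathcal E(0)-2\mathfrak b(f)+\mathfrak a(f,f),$$
where $\mathfrak b(f)=\lim b^\top f(T)u$ and $\mathfrak a(f,\psi)=\lim u^\top f(T)\Sigma\psi(T)u$. Both forms are bounded on $L^2(\omega)$, and $\mathfrak a$ is coercive. Hence $f_\mu$ exists, is unique, and satisfies
$$\mathfrak a(f_\mu,\psi)+\mu\langle f_\mu,\psi\rangle_\omega=\mathfrak b(\psi)\ \text{ for all }\psi,\qquad \mathcal R(\mu)=\mathcal E(0)-\mathfrak b(f_\mu).\tag{3}$$
Under Assumption 2, $\mathfrak b(1)=\mathbb E[\Lambda^2B^2]>0$. So $f_\mu\neq0$, and $\mathcal R$ is strictly increasing. It is also concave, hence continuous on $(0,\infty)$. Computing Gaussian moments gives
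$$\int t\,dF=\int\xi\,dF=\mathbb E\Lambda,\qquad\int t\xi\,dF=\mathbb E\Lambda^2,\qquad\int t^2dF=\mathbb E\Lambda^2+\kappa(\mathbb E\Lambda)^2.\tag{4}$$

For an orthogonal projection $P$ of rank $s$, put $G_P(H)=Q(Q^\top HQ)^{-1}Q^\top$, where the columns of $Q$ are any basis of its range. Let $\mu(H)>0$ solve $\tau(H(H+\mu)^{-1})=s/p$. The next lemma is a version of the sketching equivalences of LeJeune et al. (2024) and Patil and LeJeune (2024).

**Lemma 3 (Random subspaces).** *Let $P$ be uniformly distributed. Let $H_1,H_2,M$ be deterministic, with $C^{-1}I\preceq H_k\preceq CI$ and $\|M\|\le C$. Put $G_k=G_P(H_k)$, $\mu_k=\mu(H_k)$ and $R_k=(H_k+\mu_k)^{-1}$. Then*
$$G_1\simeq R_1,\qquad G_1MG_2\simeq R_1MR_2+\mu_2\,\frac{\tau(R_1MR_2)}{\tau(R_1R_2H_2)}\,R_1R_2 .$$
*Here $\Psi\simeq\Psi'$ means that $x^\top(\Psi-\Psi')x'\to0$ in $L^2$, uniformly over deterministic unit vectors $x,x'$ and over $H_1,H_2,M$. In particular, the choice $H_2=I$ gives*
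$$G_1MP\simeq\alpha R_1M+\mu_1\tau(R_1M)R_1.\tag{5}$$

**Lemma 4 (Posterior means).** *For a regular sequence, $\mu\ge0$ and continuous $f,h$:*

*(i) $\limsup\mathbb E\,\tau\big((\Xi-h(T))^2\big)=\int(h-\xi)^2dF$;*

*(ii) $[\![(\Xi+\mu)^{-1}m-f(T)u]\!]\le C\|f-f_\mu\|_\omega$, with $C$ independent of $f$.*

Part (i) and the resolvent identity give, for continuous $\varphi$,
$$\tau\big((\Xi+\mu)^{-1}\varphi(T)\big)\xrightarrow{P}\int\frac{\varphi}{\xi+\mu}\,dF,\qquad\text{and hence}\qquad\mu(\Xi)\xrightarrow{P}\mu_\star.\tag{6}$$
Since $\mathbb E[m^\top f(T)u]\to\mathfrak b(f)$, part (ii) and (3) give
$$\inf_{x=x(X,y)}\mathbb E\big[\mathcal L(x)+\mu\|x\|^2\big]=\mathbb E\big[\mathcal L(0)-m^\top(\Xi+\mu)^{-1}m\big]\to\mathcal R(\mu).\tag{7}$$

### A.2 From masks to random subspaces

Let $V$ be an independent Haar matrix. The rotated problem $(V\Sigma V^\top,V\beta,XV^\top,y)$ has the same law as the original one. Run the pipeline on it and rotate the output back. Suppose that $H$ and $v$ are equivariant, as $h(T)$, $\Xi$ and $m$ are. Then $G_S(H)v$ becomes $G_P(H)v$, where $P=V^\top P_SV$ and $P_S$ is the coordinate projection. For a fixed mask, $P$ is uniform and independent of $(\Sigma,\beta,X,y)$.

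For a magnitude mask, condition on $(\Sigma,\beta,X,y)$ and put $e=\hat\beta/\|\hat\beta\|$. The mask indexes the largest entries of the uniform unit vector $Ve$. Hence $q_p:=\|Pe\|^2\to q$ in probability, and the law of $P$ is invariant under the orthogonal maps that fix $e$. These maps act transitively on the subspaces with a given value of $\|Pe\|^2$. So this invariance and the law of $q_p$ determine the law of $P$.

We can therefore construct $P$ from an independent uniform projection $P_0$. Let $A=I+(\gamma-1)ee^\top$. This map fixes the part of the range of $P_0$ that is orthogonal to $P_0e$. Applying it to that range thus multiplies the odds $\|P_0e\|^2/(1-\|P_0e\|^2)$ by $\gamma^2$. Choose $\gamma$ so that the new odds equal $q_p/(1-q_p)$. The resulting subspace has the required law, $\gamma^2\to\Gamma$ in probability, and
$$G_P(H)=A\,G_{P_0}(AHA)\,A .$$
This matrix has norm at most $\|H^{-1}\|$ and is Lipschitz in $\gamma$ near $\sqrt\Gamma$. We may therefore set $\gamma=\sqrt\Gamma$ at a cost of $o_P(1)$. The fixed mask is the case $A=I$. In both cases,
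$$A^{-2}\succeq\Gamma^{-1}I,\qquad A^{-2}\hat\beta=\hat\beta/\Gamma.\tag{8}$$

Apply Lemma 3 conditionally, with $H_1=H_2=AHA$ and $M=A\Sigma A$. Since $A-I$ has rank one, removing $A$ changes $\mu(\cdot)$ and all normalized traces by $O(1/p)$. Put $\mu=\mu(H)$, $R=(H+\mu)^{-1}$ and
$$x=A(AHA+\mu)^{-1}Av=(H+\mu A^{-2})^{-1}v .$$
We obtain
$$v^\top G_P(H)v=v^\top x+o_P(1),\tag{9}$$
$$\mathcal L(G_P(H)v)=\mathcal L(x)+\mu\,\frac{\tau(\Sigma R^2)}{\tau(HR^2)}\,\|A^{-1}x\|^2+o_P(1).\tag{10}$$
These estimates hold along any sequence of equivariant estimators $\hat\beta$.

### A.3 Proof of Theorem 1

**Proof of (b).** For $H=h(T)$, we have $\mu(H)\to\mu_h$, and the coefficient in (10) tends to $\pi(h)$. The vector $x$ is a function of the data. By (7) and (8), the limiting risk is thus at least $\mathcal R(\pi(h)/\Gamma)$.

For $v=(h(T)+\mu_h/\Gamma)\hat\beta$, (8) gives $x=\hat\beta+o_P(1)$ and $\|A^{-1}x\|^2=\|\hat\beta\|^2/\Gamma+o_P(1)$. This proves the formula for $\theta_{f,h}$. Its infimum over continuous $f$ is $\mathcal R(\pi(h)/\Gamma)$.

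**Proof of (c).** Put $\varphi=\mu_h/(h+\mu_h)$. Then
$$\int\varphi\,dF=1-\alpha,\qquad\pi(h)=\frac{\int\xi\varphi^2\,dF}{\int\varphi(1-\varphi)\,dF}.$$
Since $\int(\xi+\mu_\star)^{-1}dF=(1-\alpha)/\mu_\star$, Cauchy–Schwarz gives
$$\int(\xi+\mu_\star)\varphi^2\,dF\ge\frac{(1-\alpha)^2}{\int(\xi+\mu_\star)^{-1}dF}=\mu_\star\int\varphi\,dF .$$
This rearranges to $\pi(h)\ge\mu_\star$. Equality holds exactly when $\varphi=\mu_\star/(\xi+\mu_\star)$, that is, when $h$ is proportional to $\xi$.

**Proof of (a).** Apply (9) with $H=\Xi$ and $v=m$. By (6) and (8),
$$m^\top G_P(\Xi)m\le m^\top(\Xi+\mu_\star/\Gamma)^{-1}m+o_P(1).$$
Lemma 1 and (7) give the lower bound $\mathcal R(\mu_\star/\Gamma)$. For the upper bound, choose continuous $h$ with values in $[\Sigma_{\min},\Sigma_{\max}]$ that tend to $\xi$ in $L^2(F)$. Then $\pi(h)\to\mu_\star$, and (b) applies.

**Proof of (d).** Enumerate the versions of the algorithm in which $f$ and $h>0$ are piecewise linear with rational data and eventually constant, and $\mu_h/\Gamma$ is replaced by a rational number. By the above, their limiting risks come arbitrarily close to the optimum.

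Hold out $\lceil\sqrt n\rceil$ samples and run the first $\lfloor\log n\rfloor$ versions on the rest. This does not change $\kappa$. Project each output onto the ball of radius $\log n$, and return the one with the smallest held-out loss.

The held-out loss of a candidate $\theta$ is $\mathcal L(\theta)$ times an average of $\lceil\sqrt n\rceil$ squared standard normals. By Chebyshev's inequality, all these averages lie within $n^{-1/8}$ of $1$, except with probability $O(n^{-1/4}\log n)$. Every candidate has risk $O(\log^2n)$. So the expected risk of the selected candidate is at most that of any fixed candidate plus $o(1)$. ∎

### A.4 Proof of formula (2)

For an isotropic signal, Lemma 2 gives
$$d\omega=r^2t(t+\lambda_\star)\,dF,\qquad\mathfrak a(f,\psi)=\int f\psi\,\xi\,d\omega,\qquad\mathfrak b(f)=r^2\!\int tf\xi\,dF .$$
Substituting these in (3) yields (2). ∎

## B Proof of Theorem 2

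The idea is to find test vectors that are asymptotically orthogonal to the best small model. They are orthogonal to the best compressed model only in the exceptional case.

**Step 1: The small problem is regular.** The data $(X_S,y)$ follow a linear Gaussian model with
$$\Sigma'=\Sigma_{SS},\qquad\beta'=\Sigma_{SS}^{-1}b_S,\qquad\sigma'^2=\mathcal L(0)-b_S^\top\Sigma_{SS}^{-1}b_S\ge\sigma^2 .$$
(R1) is inherited. (R2) holds because $\beta'$ is the image of $\beta$ under a bounded, $\Sigma$-measurable linear map.

For (R3), apply Lemma 3 to $H_1=\Sigma+\lambda$. It shows that $\tau((\Sigma'+\lambda)^{-1})$ and $b_S^\top(\Sigma'+\lambda)^{-1}b_S$ converge in probability for all $\lambda>0$. By uniqueness of Stieltjes transforms, the functions $1/(t+\lambda)$ span a dense subspace of $C[0,t_{\max}]$. Hence $\tau(\Sigma'^k)$, $\beta'^\top\Sigma'^k\beta'=b_S^\top\Sigma'^{k-2}b_S$ and $\sigma'$ all converge.

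Applying (7) to the small problem with $\mu=0$ shows that $\mathcal R_{\rm small}$ exists. By Lemma 4(ii), the optimal small model $\theta_{\rm small}$ is a $[\![\cdot]\!]$-limit of vectors $f(T_{SS})u_S$. We now pass to the uniform projection $P$ of Appendix A.2. By the same density statement, $\theta_{\rm small}$ is a $[\![\cdot]\!]$-limit of linear combinations of the ridge refits $G_P(T+\lambda)u$, $\lambda>0$.

**Step 2: The test vectors.** Take continuous $\varphi,\psi$ with $\int\varphi\,dF=0$ and $\int\psi\,d\omega=0$, and put
$$D=\varphi(T)\,(TP-PT)\,\psi(T)u .$$
Apply (5) twice, with $M=\varphi(T)T$ and with $M=\varphi(T)$. The terms containing $\alpha$ cancel. With $R=(H+\mu(H))^{-1}$, what remains is
$$v^\top G_P(H)D=\mu(H)\Big[\tau\big(R\varphi(T)T\big)\,v^\top R\psi(T)u-\tau\big(R\varphi(T)\big)\,v^\top RT\psi(T)u\Big]+o_P(1).$$

For $H=T+\lambda$ and $v=u$, we have $RT=I-(\lambda+\mu(H))R$. The bracket then equals
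$$\tau(\varphi(T))\,u^\top R\psi(T)u-\tau(R\varphi(T))\,u^\top\psi(T)u,$$
which tends to zero. By Step 1, $\mathbb E[\theta_{\rm small}^\top D]\to0$.

Suppose now that $\mathcal R_{\rm small}=\mathcal R_{\rm large}$. Lemma 1 gives $[\![\theta_{\rm small}-G_P(\Xi)m]\!]=0$, so $\mathbb E[m^\top G_P(\Xi)D]\to0$. Put $g=1/(\xi+\mu_\star)$ and $f=f_{\mu_\star}$. For $H=\Xi$ and $v=m$, we evaluate the bracket by (6) and Lemma 4(ii), and find
$$\langle tg,\varphi\rangle_F\,\langle f,\psi\rangle_\omega=\langle g,\varphi\rangle_F\,\langle tf,\psi\rangle_\omega.\tag{11}$$
By density, this holds for all centered $\varphi\in L^2(F)$ and all centered $\psi\in L^2(\omega)$.

**Step 3: Solving (11).** The law $F$ has no atoms in $(0,\infty)$ (Silverstein and Choi 1995) and has positive mean. Lemma 2 gives $d\omega\ge\kappa\sigma^2t\,dF$. So neither $F$ nor $\omega$ is a point mass.

If $\Lambda$ is constant, so is $g$. Taking $\varphi=t-\mathbb E\Lambda$ in (11) then forces $f$ to be constant. But the signal is automatically isotropic in this case, and (2) shows that $f$ is not constant. Hence $\operatorname{Var}\Lambda>0$, and by (4) neither $\xi$ nor $g$ is constant.

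Choose a centered $\varphi$ with $\langle g,\varphi\rangle_F=1$, and put $c_0=-\langle tg,\varphi\rangle_F$. By (11), $(t+c_0)f$ is constant $\omega$-almost everywhere. Since $f\neq0$ and $\omega$ is not a point mass, $f$ itself is not constant.

We can thus choose a centered $\psi$ with $\langle f,\psi\rangle_\omega=1$, and then $\langle tf,\psi\rangle_\omega=-c_0$. By (11) again, $(t+c_0)g$ is constant $F$-almost everywhere. This constant is nonzero because $g>0$. We conclude that $\xi$ is affine and that $(\xi+\mu_\star)f$ is constant.

**Step 4: Spectra with affine shrinkage.** By (4), an affine $\xi$ must be given by (1). We show that, when $\rho>0$, (1) holds exactly for the inverse Marchenko–Pastur spectra.

Put $d(k)=\mathbb E[\Lambda/(\Lambda+k)]$. For $\lambda>0$, let $k>0$ solve $\lambda=k(1-\kappa d(k))$. Theorems 1.1 and 1.2 of Ledoit and Péché (2011), continued to the negative real axis, state that
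$$\int\frac{\lambda}{t+\lambda}\,dF=1-d(k),\qquad\int\frac{\lambda\,\xi}{t+\lambda}\,dF=k\,d(k).$$
By uniqueness of Stieltjes transforms, (1) is therefore equivalent to
$$(\rho+\kappa)\,kd=\rho\,kd\,(1-\kappa d)+\kappa\,\mathbb E\Lambda\,(1-d)$$
for all large $k$. This simplifies to
$$\rho\,kd^2+(k+\mathbb E\Lambda)\,d-\mathbb E\Lambda=0.\tag{12}$$
Equation (12) has exactly one positive root $d$. It thus determines the law of $\Lambda$ from $\rho$ and $\mathbb E\Lambda$.

To identify this law, let $Y$ be Marchenko–Pastur with ratio $c=\rho/(1+\rho)$. The variable $(1-c)\mathbb E\Lambda/Y$ has mean $\mathbb E\Lambda$ and relative variance $\rho$. Its function $d(k)$ equals $\mathbb E[x/(Y+x)]$ at $x=(1-c)\mathbb E\Lambda/k$. The Marchenko–Pastur equation for this quantity is $cd^2+(x+1-c)d-x=0$, and multiplying by $k/(1-c)$ gives (12). This proves the claim, and with it the necessity of the conditions in Theorem 2.

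**Step 5: Sufficiency.** Suppose that (1) holds and $(\xi+\mu_\star)f_{\mu_\star}=c_1$ is constant. Take $h=\xi$ and $f=c_1/(\xi+\mu_\star)$. By Theorem 1, the model $\theta_{f,h}=c_1G_S(\xi(T))u$ has limiting risk $\mathcal R_{\rm large}$. Since $\xi$ is affine, it depends only on $(X_S,y)$. Hence $\mathcal R_{\rm small}=\mathcal R_{\rm large}$. ∎

**Proof of Corollary 1.** Formula (2) was proved in Appendix A.4. It gives $(\xi+\mu_\star)f_{\mu_\star}=\xi/(t+\lambda_\star)$. Under (1), this is constant exactly when $\kappa\,\mathbb E\Lambda/\rho=\lambda_\star$, that is, when $r^2\mathbb E\Lambda/\sigma^2=\rho$. ∎

## C Proof of Lemma 4

We integrate by parts along rotations that mix two sample eigenvectors. We then average these identities with weights whose total mass diverges, while the error term stays bounded.

Let $\zeta$ be uniform on $\{\pm p^{-1/2}\}^p$ and independent of everything else. Write $\langle\cdot\rangle$ for the conditional expectation given $(X,y,\zeta)$. Call a sequence of vectors $x$ *spectral* if $\inf_f[\![x-f(T)u]\!]=0$, where $f$ ranges over continuous functions. Spectral sequences form a $[\![\cdot]\!]$-closed linear space that is stable under continuous functions of $T$.

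Let $W$ be $\beta$, $b$ or $\Sigma\theta$, where $\theta$ is $f(T)u$ or $\zeta$. In the first two cases, set $\theta=0$. By (R2) and the identity $u=T\beta+\sigma X^\top z/n$,
$$\mathbb E[WW^\top\mid\Sigma,X]\preceq(C/p)I.\tag{13}$$

**Step 1: Integration by parts.** By (R1), we may write $(\Sigma,\beta)=(U\Sigma_0U^\top,U\beta_0)$, with $U$ Haar and independent of $(\Sigma_0,\beta_0,\sigma)$. Given this triple and the data, $U$ has density proportional to $e^\ell$ with respect to Haar measure, where
$$\ell=-\frac n2\operatorname{tr}(KT)+\frac n{\sigma^2}u^\top\beta,\qquad K=\Sigma^{-1}+\frac{\beta\beta^\top}{\sigma^2}.$$
Use coordinates in an $X$-measurable orthonormal eigenbasis $(e_i)$ of $T$, with eigenvalues $t_i$. Let $\partial$ be the derivative at $\eta=0$ along $U\mapsto e^{\eta\Omega}U$, where $\Omega=e_je_i^\top-e_ie_j^\top$. The data and $\theta$ are held fixed. Direct differentiation gives
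$$\partial W_j=(1-\delta_{ij})W_i-\Sigma_{jj}\theta_i+\Sigma_{ij}\theta_j,\qquad\partial\ell=n(t_i-t_j)K_{ij}+\frac n{\sigma^2}(u_j\beta_i-u_i\beta_j).$$
By invariance of Haar measure, and after averaging over the triple,
$$\langle\partial W_j+W_j\,\partial\ell\rangle=0.\tag{14}$$

**Step 2: Averaging.** Fix $\varepsilon>0$ and put $w(t,t')=1/(|t-t'|+\varepsilon)$. Define the limits in probability
$$N(t)=\lim\tau(w(t,T)),\qquad N_\Sigma(t)=\lim\tau(\Sigma\,w(t,T)),$$
$$Q_{W,x}(t)=\lim\frac{n}{p\sigma^2}\,W^\top w(t,T)\,x\qquad(x\in\{\beta,u\}).$$
They exist by Lemma 2, except when $W=\Sigma\zeta$, where $Q_{W,x}=0$ by independence. Since $w$ is $\varepsilon^{-2}$-Lipschitz, the convergence is uniform on $[0,t_{\max}]$ and the limits are continuous.

Multiply (14) by $w(t_i,t_j)/p$ and sum over $j$. The terms $\delta_{ij}W_i$ and $\Sigma_{ij}\theta_j$ contribute a vector of norm at most $(\|W\|+\|\Sigma\|_{\rm HS}\|\theta\|)/(p\varepsilon)$, which tends to zero. Therefore
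$$N(T)\langle W\rangle=N_\Sigma(T)\theta+Q_{W,\beta}(T)u-Q_{W,u}(T)\langle\beta\rangle+\Delta,\tag{15}$$
where $[\![\Delta+(n/p)\langle(J\circ K)W\rangle]\!]=0$. Here $\circ$ is the entrywise product and $J_{ij}=(t_i-t_j)w(t_i,t_j)$.

Since $|J_{ij}|\le1$, we have $\|(J\circ\beta\beta^\top)W\|\le\|\beta\|^2\|W\|$. The matrix $J\circ\Sigma^{-1}$ is $(\Sigma,X)$-measurable, so (13) gives
$$\mathbb E\|(J\circ\Sigma^{-1})W\|^2\le(C/p)\,\mathbb E\|\Sigma^{-1}\|_{\rm HS}^2\le C .$$
Hence $[\![\Delta]\!]\le C$, with $C$ independent of $\varepsilon$.

**Step 3: Letting $\varepsilon\to0$.** By the Lebesgue–Besicovitch differentiation theorem, $\liminf_{\eta\to0}F([t-\eta,t+\eta])/\eta>0$ for $F$-almost every $t$. At each such $t$,
$$N(t)\ \uparrow\ \int\frac{dF(t')}{|t-t'|}=\int_0^\infty\frac{F([t-\eta,t+\eta])}{\eta^2}\,d\eta=\infty\qquad(\varepsilon\downarrow0).$$
Fix $L>0$. Let $\chi$ be continuous with values in $[0,1]$, equal to $0$ where $N\le L$ and to $1$ where $N\ge2L$. By (13) and Jensen's inequality,
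$$[\![(1-\chi(T))\langle W\rangle]\!]^2\le C\,F(N\le2L)\to0\qquad(\varepsilon\to0).\tag{16}$$

First take $W=\beta$. Lemma 2 shows that $Q_{\beta,u}\ge0$. Move that term to the left side of (15) and multiply by $\big(\chi/(N+Q_{\beta,u})\big)(T)$. This shows that $\chi(T)\langle\beta\rangle$ is within $C/L$ of a spectral sequence. Using (16), and letting $\varepsilon\to0$ and then $L\to\infty$, we conclude that $\langle\beta\rangle$ is spectral.

For the other choices of $W$, multiply (15) by $(\chi/N)(T)$ and take the same limits. The choices $W=b$ and $W=\Sigma f(T)u$ show that $m$ and $\Xi f(T)u$ are spectral. The choice $W=\Sigma\zeta$ gives
$$\inf_h\,[\![(\Xi-h(T))\zeta]\!]=0.\tag{17}$$

**Proof of (i).** We have $\mathbb E\tau(\Xi h(T))=\mathbb E\tau(\Sigma h(T))\to\int h\xi\,dF$. Expanding the square gives
$$[\![(\Xi-h(T))\zeta]\!]^2=\limsup\mathbb E\,\tau\big((\Xi-h(T))^2\big)=c_2+\int(h-\xi)^2dF,$$
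where $c_2$ does not depend on $h$. Taking the infimum over $h$ and using (17), we get $c_2=0$.

**Proof of (ii).** The sequence $x=m-(\Xi+\mu)f(T)u$ is spectral. By the tower property and (3), for continuous $\psi$,
$$\mathbb E[x^\top\psi(T)u]\to\mathfrak a(f_\mu-f,\psi)+\mu\langle f_\mu-f,\psi\rangle_\omega\le C\|f-f_\mu\|_\omega\|\psi\|_\omega .$$
Choose $\psi$ with $[\![x-\psi(T)u]\!]\le\eta$. Then $\|\psi\|_\omega\le[\![x]\!]+\eta$, so
$$[\![x]\!]^2\le\eta[\![x]\!]+C\|f-f_\mu\|_\omega\big([\![x]\!]+\eta\big).$$
Let $\eta\to0$ and use $\|(\Xi+\mu)^{-1}\|\le C$. ∎

## D Useful Results about Random Matrices

**Proof of Lemma 2.** By the Weierstrass theorem, it suffices to treat a monomial $M$ in $\Sigma$ and $T$. Condition on $(\Sigma,\beta,\sigma)$. By Wick's formula, the expectation of $M$ is a fixed polynomial in $\Sigma$, the scalars $n^{-1}\operatorname{tr}\Sigma^j$, and $n^{-1}$. The Gaussian Poincaré inequality shows that $\tau(M)$ and $\beta^\top M\beta$ have conditional variance $O(1/n)$. So (R3) gives their convergence. For an isotropic signal, $\beta^\top\Sigma^k\beta-r^2\tau(\Sigma^k)\to0$ for every $k$, which gives the last claim.

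For the formulas involving $u$, write $u=T\beta+\sigma X^\top z/n$ and condition also on $X$. The terms linear in $z$ have mean zero. The quadratic term has mean $(p/n)\sigma^2\tau(TM)$. All of them have variance $O(1/n)$. ∎

**Proof of Lemma 3.** We use the Schwinger–Dyson method (Collins, Guionnet and Maurel-Segala 2009). An $O(1)$-Lipschitz function on $SO(p)$, in the Hilbert–Schmidt metric, has variance $O(1/p)$ under Haar measure (Meckes 2019, Chapter 5). This applies to the bilinear forms and normalized traces of all the products below. It therefore suffices to identify expectations up to $o(1)$ in operator norm.

Suppose that the derivative of a matrix $\Psi(P)$ along $P\mapsto e^{\eta\Omega}Pe^{-\eta\Omega}$ has the form $\sum_kA_k\Omega B_k$, with $A_k,B_k$ bounded. Its expectation is zero. Take $\Omega=e_ie_j^\top-e_je_i^\top$, apply the resulting matrix to $e_j$, and sum over $j$. This gives $\mathbb E\sum_kA_k\tau(B_k)=p^{-1}\mathbb E\sum_kA_kB_k^\top$. By concentration of the traces,
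$$\sum_k\mathbb E[A_k]\;\mathbb E\tau(B_k)=o(1).\tag{18}$$

Put $N_k=I-G_kH_k$, so that $\tau(N_k)=1-s/p$. The derivative of $G_k$ is $N_k\Omega G_k-G_k\Omega N_k^\top$. Let $\tilde\mu_k=(1-s/p)/\mathbb E\tau(G_k)$, which is bounded away from $0$ and $\infty$. Then (18) reads
$$\mathbb EG_k=(H_k+\tilde\mu_k)^{-1}+o(1).$$
Since $\tau(G_kH_k)=s/p$, it follows that $\tilde\mu_k=\mu_k+o(1)$. This proves the first claim. It also gives $\mathbb EN_1=\mu_1R_1+o(1)$.

The derivative of $\Psi=G_1MG_2$ is
$$N_1\Omega\Psi-G_1\Omega N_1^\top MG_2+(G_1M-\Psi H_2)\,\Omega G_2-\Psi\Omega N_2^\top .$$
In (18), the first two terms contribute a bounded multiple of $R_1$. Dividing by $\mathbb E\tau(G_2)$, we find
$$\mathbb E\Psi\,(H_2+\mu_2)=R_1M+cR_1+o(1)$$
for a bounded scalar $c$. To determine $c$, note that $G_2H_2G_1=G_1$, so $\tau(\Psi H_2)=\tau(MG_1)$. Hence
$$\tau(R_1MR_2H_2)+c\,\tau(R_1R_2H_2)=\tau(R_1M)+o(1).$$
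The trace $\tau(R_1R_2H_2)$ is bounded below, and $I-R_2H_2=\mu_2R_2$. This gives the stated value of $c$. Finally, for $H_2=I$ we have $G_2=P$ and $R_2=(s/p)I$. Together with $\mu_1\tau(R_1)=1-s/p$, this gives (5). ∎

## E Proof of Proposition 1

The model satisfies Assumptions 1 and 2 with
$$\Sigma=WW^\top+\varepsilon,\quad\beta=\frac{W\theta_0}{1+\varepsilon},\quad\sigma^2=\frac\varepsilon{1+\varepsilon},\quad\kappa=2,\quad\alpha=\frac{1-\delta}2 .$$
Let $T_0$ be the sample covariance of the latent vectors. Its limiting spectral law $F_0$ is Marchenko–Pastur with ratio one, and has no atom at zero.

**The function $\mathcal R$.** Minimizing $\mathcal L(x)+\mu\|x\|^2$ over all vectors $x$ gives $\mathcal R(\mu)\ge1-1/(1+\varepsilon+\mu)$. For an upper bound, take $f(t)=1/((1+\mu)(t+\eta))$ with $\eta>0$. Then
$$f(T)u=\frac{W(T_0+\eta)^{-1}T_0\theta_0}{1+\mu}+O_\eta(\sqrt\varepsilon),\qquad\|(T_0+\eta)^{-1}T_0\theta_0-\theta_0\|^2\to\int\frac{\eta^2\,dF_0}{(t+\eta)^2}.$$
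Letting $\varepsilon\to0$ and then $\eta\to0$, we get $\mathcal R(\mu)\to\mu/(1+\mu)$. By monotonicity, the convergence is locally uniform in $\mu$.

**The penalties.** As $\varepsilon\to0$, the law $F$ tends to the equal mixture of $F_0$ and a point mass at zero. We have $\varepsilon\le\xi\le1+\varepsilon$, and (4) gives
$$\int\xi\,dF=\tfrac12+\varepsilon,\qquad\int t\,(1+\varepsilon-\xi)\,dF=\tfrac\varepsilon2 .$$
The second identity forces $\xi\to1$ in measure on $\{t>\eta\}$, for every $\eta>0$. The first then shows that the law of $\xi$ under $F$ tends to the uniform law on $\{0,1\}$. Hence
$$\mu_\star\to\frac{\delta}{1-\delta},\qquad\pi(1)\to\frac{1+\delta}{2(1-\delta)}.$$
Theorem 1 now gives the limits of $\mathcal R_{\rm large}=\mathcal R(\mu_\star)$ and $\mathcal R_{\rm keep}=\mathcal R(\pi(1))$.

**The small learner.** Let the columns of $O\in\mathbb R^{d\times s}$ be an orthonormal basis for the span of the rows of $W$ indexed by $S$. Reveal to the learner $W$, the norm $\|O^\top\theta_0\|$, and the noiseless features $O^\top a$ of every training and test point. This can only lower the optimal risk.

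The vector $x_S$ is a known linear function of $O^\top a$ plus independent noise, so it is now of no further use. What remains is a white problem with isotropic signal, in which $\kappa=r^2=1-\delta$ and $\sigma^2=\lambda_\star=\delta$ in the limit. In the notation of Appendix B, Step 4, we have $d(k)=1/(1+k)$, and the value $\lambda=\delta$ corresponds to $k=\sqrt\delta$. By (7) and (2), the optimal risk of this problem is
$$1-\frac{1-\delta}{1+\sqrt\delta}=\sqrt\delta .\qquad∎$$
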